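# A Sharp Threshold for Efficient In-Context Learning at the Task's Description Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** In-context learning has been explained as the induction of a compositional description of the prompt, with an error bound proportional to the length of that description. The bound concerns a predictor with unlimited computation and comes without a converse in the description length. We determine how many demonstrations a learner with limited computation needs when the task is a long composition of random functions whose values and preimages it can look up. The answer is the task's description length $K$ in nats, with leading constant one. From $(1+\varepsilon)K$ demonstrations, beam search recovers the task in polynomial time. From $(1-\varepsilon)K$ demonstrations, in a sufficiently large world, every learner needs exponentially many lookups, although one demonstration already determines the task. The threshold does not depend on how strongly the functions merge their inputs. Below it, we find the exact exponent of the required computation. Under chain-of-thought prompting, the same results hold with $K$ replaced by the description length of the longest step.

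&nbsp;

Language models can infer a new task from examples placed in their prompt (Brown et al., 2020). Hahn and Goyal (2023) attribute this ability, in-context learning (ICL), to the recombination of operations acquired in pretraining. Their theory makes two central predictions: the difficulty of a task is set by its description length, and intermediate steps help because each step has a shorter description than the whole.

Both predictions are read off upper bounds for an idealized predictor. It remained open whether any learner needs that many demonstrations, and whether an efficient learner can manage with that many. Neither is evident. In a large world, a single input-output pair identifies even a very complex composition, so information alone cannot explain the dependence on description length. On the other hand, there are exponentially many compositions, and one wrong function spoils the output completely.

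We answer both questions for compositions of random functions, a task family from Hahn and Goyal's experiments. Description length turns out to be the exact location of a computational phase transition. Our contributions are

1. a polynomial-time learner and a matching unconditional lower bound on lookups, which place the threshold at one demonstration per nat of description (Theorem 1),
2. the exact trade-off between demonstrations and computation below the threshold (Theorem 2),
3. the exact benefit of chain-of-thought demonstrations: $r$ equal steps divide the threshold by $r$ (Theorem 3).

| Computation | Each demonstration shows | Threshold number of demonstrations |
|---|---|---|
| unlimited | input and output | $O(1+K/\log N)$ |
| polynomial | input and output | $K$ |
| $e^{\gamma(\alpha)K}$, $0<\alpha<1$ | input and output | $\alpha K$ |
| polynomial | $r$ equal steps | $K/r$ |

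*Table 1: Results for a task of description length $K$ in a world of $N$ objects. The exponent $\gamma$ is given by Equation (1).*

## 1 A Sharp Learnability Threshold for Learning from Demonstrations

### 1.1 Setup

**World Model.** A world consists of a universe $\Omega$ of $N$ objects and functions $f_1,\dots,f_F:\Omega\to\Omega$, with $F\ge2$ fixed. For each letter $a\in\{1,\dots,F\}$, we prescribe the fraction $\hat\mu_a(k)$ of objects that have exactly $k$ preimages under $f_a$. Subject to this, the functions are independent and uniformly random. Each preimage set is stored as a list in random order.

**Tasks and Description Length.** A word $u=u_1\dots u_j$ expresses the function
$$\phi_u=f_{u_1}\circ\dots\circ f_{u_j}.$$
The first letter is thus applied last. The task is a word $w$ of known length $D$. Its letters are drawn independently with fixed positive rational probabilities $p_1,\dots,p_F$. Write $p(u)=\prod_t p_{u_t}$ and $h=-\sum_a p_a\log p_a$. All logarithms are natural. The **description length** is
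$$K=hD.$$
With high probability, $-\log p(w)=(1+o(1))K$. For uniform $p$, we have $K=D\log F$.

A prompt consists of $n$ demonstrations $(x_m,y_m)$, where $y_m=\phi_w(x_m)$, and a query $x_{n+1}$. The inputs are independent and uniform. The expected completion is $\phi_w(x_{n+1})$.

**Learners.** A learner accesses facts about the world through *lookups*. A forward lookup $(a,x)$ returns $f_a(x)$. An inverse lookup $(a,y,k)$ returns the $k$-th element of $f_a^{-1}(y)$, or reports that there is none. Both directions occur in Hahn and Goyal's document scripts.

A learner is **$T$-bounded** if it makes at most $\min(T,N^{1/10})$ adaptive lookups on a prompt. It also has $\lfloor\sqrt N\rfloor$ bits of pretrained parameters, which may depend arbitrarily on the entire world. All other computation is free, including scratchpads of any length. Our lower bounds apply to all such learners. Our upper bounds need no parameters and also bound the running time.

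**Regularity Assumptions.** We let $D\to\infty$ with $N\ge D^{30}$. We assume that there are fixed distributions $\mu_a$ on $\{0,1,2,\dots\}$, with mean $1$ and finite variances $\sigma_a^2$, such that:

1. No object has more than $N^{1/8}$ preimages under $f_a$, and $\sum_k(1+k)|\hat\mu_a(k)-\mu_a(k)|\le N^{-1/8}$.
2. The average variance $\sigma^2=\sum_a p_a\sigma_a^2$ is positive.

The second assumption says that at least one function is many-to-one on a constant fraction of its inputs. The others may be bijections.

Uniformly random functions are covered by conditioning on $\hat\mu_a$ and taking $\mu_a=\mathrm{Poisson}(1)$. With high probability, their preimage sets have size at most $\log N$, and McDiarmid's inequality puts each frequency within $N^{-1/3}$ of its limit. We have not optimized the powers of $N$.

Probabilities are over the world, the task, the inputs and the learner's coins. A learner *fails* if its answer is correct with probability $o(1)$.

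### 1.2 Learnability Threshold

**Theorem 1 (Single-Step Prompting).** *Fix $\varepsilon\in(0,1)$.*

*(a) There is a constant $C$ such that, if $N\ge D^C$ and $n\ge(1+\varepsilon)K$, a $D^{C/10}$-bounded learner recovers $w$ with probability $1-o(1)$, in time polynomial in $D$ and $\log N$.*

*(b) If $n\le(1-\varepsilon)K$, every $\exp(\varepsilon^2K/4)$-bounded learner fails.*

Below the threshold, missing demonstrations can be replaced by computation. For $\alpha\in(0,1)$, define $\beta\in(\alpha,1)$ and $\gamma(\alpha)$ by
$$\gamma(\alpha)\;=\;1-\beta\;=\;\beta-\alpha-\alpha\log\frac\beta\alpha. \tag{1}$$
The solution is unique: on $[\alpha,1]$, the middle expression decreases to zero and the last increases from zero.

**Theorem 2 (Demonstrations versus Computation).** *Let $n/K\to\alpha\in(0,1)$ and $N\ge e^{10K}$. Fix $\delta>0$.*

*(a) An $e^{(\gamma(\alpha)+\delta)K}$-bounded learner recovers $w$ with probability $1-o(1)$, in time $e^{(\gamma(\alpha)+\delta)K}\operatorname{poly}(\log N)$.*

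*(b) Every $e^{(\gamma(\alpha)-\delta)K}$-bounded learner fails.*

The proofs are in Appendix B.

**Remarks.** The exponent tends to $1/2$ as $\alpha\to0$, and behaves like $(1-\alpha)^2/2$ as $\alpha\to1$. For example, $\gamma(1/4)\approx0.235$, $\gamma(1/2)\approx0.104$ and $\gamma(3/4)\approx0.028$. Neither the threshold nor the exponent involves $N$ or the distributions $\mu_a$.

Theorem 1 also determines the zero-one loss summed over prompts of increasing length. The learner in (a) makes at most $(1+\varepsilon)K+1$ errors with high probability. Every learner in (b) makes at least $(1-\varepsilon-o(1))K$ errors in expectation.

**Proof Intuition.** Suppose that the last $j$ functions applied are given by the word $u$. The outputs then tend to be objects with many preimages under $\phi_u$. This suggests the score
$$s(u)=p(u)\prod_{m=1}^n\big|\phi_u^{-1}(y_m)\big|, \tag{2}$$
which evaluates a partial description without looking at the inputs.

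Along a wrong continuation, the preimage sets evolve as critical branching processes, whose expected size stays constant. Along the correct word they must contain the true computation, and they grow in proportion to $j$. Each demonstration has therefore supplied $\log j+O(1)$ nats of evidence by depth $j$. The constant of proportionality depends on $\sigma^2$, but enters only the $O(1)$ term.

The $j$-th letter thus receives about $n/j$ nats of new evidence, and costs $h$ nats to specify. Evidence keeps up with cost until depth $D$ precisely when $n>hD=K$.

If $n=\alpha K$ with $\alpha<1$, evidence falls behind at depth $\alpha D$. To reach depth $\beta D$, the search must then retain about
$$\exp\int_{\alpha D}^{\beta D}\Big(h-\frac nt\Big)dt$$
candidates. The remaining letters can be enumerated from the input side at cost $e^{(1-\beta)K}$. Equation (1) balances the two costs. The lower bound shows that any successful learner must reach the intermediate value at depth $\beta D$ from one side or the other, and must pay the corresponding cost.

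**Role of Computation and of Many-to-One Functions.** The threshold disappears if any of three ingredients is removed.

**Proposition 1.** *Fix $\delta>0$.*

*(a) With probability $1-o(1)$, $w$ is the only word of length $D$ consistent with the first $\lceil 2D\log F/\log N\rceil+1$ demonstrations. If $N\ge F^{3D}$, one demonstration suffices.*

*For (b) and (c), allow any $n$ with $(n+1)(D+1)\le N^{1/10}$.*

*(b) If all $f_a$ are bijections, so that Assumption 2 is dropped, every $e^{(1/2-\delta)K}$-bounded learner fails.*

*(c) Every $e^{(1-\delta)K}$-bounded learner that makes only forward lookups fails.*

We prove this in Appendix C. By (a), the obstacle below the threshold is purely computational. By (b) and (c), efficient learning depends on the traces that many-to-one functions leave in their outputs, and on being able to read those traces backwards.

### 1.3 Chain-of-Thought Prompting

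Now cut the composition at known positions into consecutive *steps* of lengths $g_1,\dots,g_r$, where $\sum_i g_i=D$. Each demonstration shows its input and the value after every step. Only the input of the query is shown. Let $G=\max_i g_i$.

**Theorem 3 (Chain-of-Thought Prompting).** *If $G/\log D\to\infty$, Theorems 1 and 2 hold for these prompts with $K$ replaced throughout by $hG$, the description length of the longest step.*

Without intermediate values, the threshold is the sum of the steps' description lengths. With them, it is the maximum. For $r$ equal steps, the threshold is
$$n\cdot r=K.$$
Demonstrations and reasoning steps are therefore interchangeable: each value shown is worth one nat of description.

Even one intermediate value can save an exponential amount of work. With $n=0.6K$ in a large world, direct prompting requires exponentially many lookups. Showing the midpoint of each computation makes the same task learnable in polynomial time.

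### 1.4 Comparison to Hahn and Goyal (2023)

Hahn and Goyal bound the summed errors of an idealized predictor by $O(R_n+\mathrm D[\tau_\phi])$. Here $R_n$ measures the cost of repetition in the grammar, and $\mathrm D[\tau_\phi]$ is the size of the task's derivation tree. For our tasks that size is $\Theta(K)$.

Their theorem applies to much more general grammars than ours. However, it is one-sided, leaves constants unspecified, and provides no efficient predictor. Proposition 1(a) shows that no information-theoretic converse can hold in large worlds. Theorem 1 supplies a computational converse, together with an efficient learner that matches it. The resulting threshold $D\log F$ grows with the number of functions and is independent of the number of objects, in line with two of their qualitative predictions.

Their chain-of-thought theorem bounds the error on each step separately. They note that these errors might add up, and argue informally that the hardest step should dominate. Theorem 3 proves this for bounded learners. Since Theorem 1 gives a lower bound for direct prompting, the advantage is a proved separation between the two prompt formats.

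## 2 Discussion and Related Work

**Theoretical Guarantees for In-Context Learning.** Bayesian and information-theoretic analyses (Xie et al., 2022; Jeon et al., 2024) do not charge for finding the task. Tong et al. (2026) give upper bounds relating ICL loss to demonstrations and task decomposition. Takanami and Pehlevan (2026) derive exact asymptotics for chain-of-thought in an in-context weight prediction model. Our results concern the cost of searching a discrete compositional task space. That extra examples can reduce computation goes back at least to Decatur et al. (1999). We know of no earlier result that locates such a transition at the description length, or determines the whole trade-off for a compositional in-context task.

**Intermediate Steps and Learnability.** Supervision on intermediate steps can make hard learning problems tractable (Wies et al., 2023; Joshi et al., 2025), and can reduce statistical sample complexity (Altabaa et al., 2025; Hanneke et al., 2026). Closest to our setting, Wang et al. (2025) prove an exponential statistical-query lower bound for compositions with hidden permutations, and remove it with a curriculum. Proposition 1(b) is consistent with their hardness result. Theorem 1 shows that, in our model, one many-to-one primitive makes end-to-end learning efficient with neither curriculum nor intermediate supervision.

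**Compositions of Random Functions.** Preimages under iterated random maps are well studied (Flajolet and Odlyzko, 1990; Kogan et al., 2017). Chapuy and Perarnau (2026) ask whether a word can be reconstructed from the composed function, and also use branching processes. Their word has fixed length, the whole composed function is observed, and the primitives are hidden. Here the word is long, few values are observed, and the primitives can be looked up.

**Sequential Decoding and Cryptanalysis.** Several of our tools are classical. Searching a tree by likelihood, and bounding the work through guessing, come from sequential decoding (Fano, 1963; Jacobs and Berlekamp, 1967; Arıkan, 1996). Addario-Berry and Maillard (2020) establish a search threshold on a tree with depth-dependent statistics. Meeting in the middle is due to Diffie and Hellman (1977), and Aiello et al. (1998) prove its optimality for double encryption with ideal ciphers. We use size-biased trees as in Lyons et al. (1995). We handle pretrained parameters by the multi-instance method (Impagliazzo, 2011; Chung et al., 2020).

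**Limitations and Future Work.** The lower bounds concern learners that cannot inspect the whole world on each prompt. They do not apply to a dense network that stores every fact in its weights. A superpolynomial lower bound in that regime would imply $\mathrm P\ne\mathrm{NP}$, because a consistent word is an efficiently checkable witness. We also do not show that training a transformer produces the learner of Theorem 1. Finally, our tasks are chains whose letters are identically distributed. Conditionals, functions of several arguments and inhomogeneous priors may have different thresholds.

## 3 Conclusion

For compositions of random functions, description length is the exact number of demonstrations, to leading order, at which in-context learning becomes efficient. Below that number, the necessary computation grows exponentially at an explicit rate. Intermediate steps lower the threshold to the description length of the longest step. The two main predictions of the structure-induction account thus hold here in sharp form, as consequences of limited computation.

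## Appendix A: The Tree Model

### A.1 Formal Definition

A bounded learner sees a part of the world that looks like a forest. We first define this forest.

For each letter $a$, a vertex has an *$a$-degree* $d_a$ and *$a$-slots* numbered $1,\dots,d_a$. It also has one outgoing $a$-edge, which occupies an $a$-slot of its image under $f_a$. A *plain* vertex has independent degrees $d_a\sim\mu_a$. Let $\mu_a^*(k)=k\mu_a(k)$. Starting from a plain vertex $x$, grow an infinite tree by applying two rules exhaustively:

1. Fill an empty $a$-slot with the $a$-edge of a new plain vertex.
2. Send a missing $a$-edge to a uniformly chosen $a$-slot of a new vertex. This vertex has $a$-degree drawn from $\mu_a^*$, and its other degrees are drawn as for a plain vertex.

Directed paths in a tree are determined by their endpoints. Hence, for every vertex $\omega$,
$$\phi_u(\omega)=\phi_{u'}(\omega)\quad\Longrightarrow\quad u=u'. \tag{3}$$

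In the **tree model**, each of the $n+1$ inputs is the starting vertex of an independent tree. A *tree learner* has no pretrained parameters. It is shown the vertices in the prompt and those returned by its lookups. It can test shown vertices for equality, and can make lookups only at shown vertices.

**Lemma 1 (Transfer).** *Let $T$ and $(n+1)(D+1)$ be at most $N^{1/10}$.*

*(a) Running a tree learner with $T$ lookups in the finite world changes its probability of recovering $w$ by $O(N^{-1/40})$.*

*(b) Suppose that every tree learner with $T$ lookups is shown the query's output with probability at most $\rho$. Then every $T$-bounded learner is correct with probability at most $2\rho+O(N^{-1/40})$. This also holds when both kinds of learner are restricted to forward lookups.*

*Proof.* Generate the finite world as follows. For each $a$, assign the prescribed degrees to $N$ vertices in random order, and match the vertices to the $N$ $a$-slots by a uniform bijection. Then name the vertices by an independent uniform bijection with $\Omega$.

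Reveal these choices only as needed. Call a vertex *exposed* once its degrees are revealed. Reveal its name when it is first shown; the name is then uniform among those not yet seen. We allow an initial *history* consisting of at most $N^{3/4}/2$ exposed, named vertices and some edges among them.

Generating the $n+1$ computations, running the learner and checking its answer takes at most $(n+1)(D+1)+2T+1\le4N^{1/10}$ exposures. Each is of one of three kinds:

- Drawing an input, or resolving a name not seen before. This selects a uniform vertex, respectively a uniform vertex whose name is unrevealed.
- Revealing an outgoing $a$-edge. This selects a uniform free $a$-slot.
- Revealing the occupant of an $a$-slot. This selects a uniform vertex whose $a$-edge is unrevealed.

At most $N^{3/4}$ vertices are ever exposed, and they own at most $N^{7/8}$ slots of each letter. Each exposure therefore reaches an unexposed vertex, except with probability $O(N^{-1/8})$. Removing the exposed vertices changes $\hat\mu_a$ and its size-biased version by $O(N^{-1/8})$ in total variation.

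By Assumption 1, we can thus couple the run with an ideal run in which every exposure creates a new vertex: a plain one for the first kind, and one given by the growth rules for the other two. The coupling fails with probability $O(N^{1/10-1/8})=O(N^{-1/40})$. In the ideal run, the vertices connected to the inputs follow the tree model. This proves (a).

For (b), first fix the parameter string. In the ideal run, the history and the vertices whose names the learner introduces itself are never connected to the inputs. They are extended by rules that do not involve $w$. A tree learner can simulate them, and all names, with private coins. The answer is correct only if the query's output has been shown. Given any history, the success probability in the finite world is therefore at most $\rho'=\rho+O(N^{-1/40})$.

Now let $S=\lfloor\sqrt N\rfloor$. Let $q(W,\pi)$ be the success probability in world $W$ with parameter string $\pi\in\{0,1\}^S$. For fixed $\pi$, run the learner on $S$ independent tasks and prompts in the same world. After each run, reveal the names of all exposed vertices. The history has at most $4N^{3/5}\le N^{3/4}/2$ vertices, so $\mathbb E\,q(W,\pi)^S\le(\rho')^S$. By Jensen's inequality,
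$$\Big(\mathbb E\max_\pi q(W,\pi)\Big)^S\le\sum_\pi\mathbb E\,q(W,\pi)^S\le(2\rho')^S .$$
This proves (b). The simulation preserves the restriction to forward lookups. ∎

### A.2 Preparatory Lemmas

Let $P_u$ be the law of the tree grown from $x$ and rooted at $\phi_u(x)$, with the position of $x$ forgotten. Write $P_\emptyset$ for the case of the empty word. In a rooted tree, set
$$Z(u)=|\phi_u^{-1}(\text{root})|,\qquad v(u)=\sum_t\sigma^2_{u_t}.$$
Under $P_\emptyset$, the values of $Z$ along the prefixes of $u$ form a branching process with offspring distributions $\mu_{u_1},\mu_{u_2},\dots$. This process is a martingale, and $Z(u)$ has mean $1$ and variance $v(u)$.

**Lemma 2 (Size-biasing; cf. Lyons et al., 1995).** *The density of $P_u$ with respect to $P_\emptyset$ is $Z(u)$.*

*Proof.* Fix a neighborhood of the root of radius at least $|u|$, including its degrees, and a vertex $x$ in it with $\phi_u(x)=\text{root}$. Consider the probability, in the construction of $P_u$, of obtaining this neighborhood with $x$ as the starting vertex. It has the same factors as the $P_\emptyset$-probability of the neighborhood, except along the path from $x$ to the root. There, one factor $\mu_a(d)$ for each $a$-edge is replaced by $\mu_a^*(d)/d$, which equals it. Sum over the $Z(u)$ choices of $x$. ∎

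The next lemma is a size-biased form of the Kolmogorov and Yaglom theorems. We include the standard generating-function argument (see Kersting, 2020), because we need uniformity over words. Let $Y$ have density $4ye^{-2y}$ on $(0,\infty)$. Then $\mathbb E[1/Y]=2$ and $\mathbb Ee^{-\lambda Y}=(1+\lambda/2)^{-2}$.

**Lemma 3 (Growth).** *There is $c>0$ such that, for every word $u$,*
$$\mathbb E_u Z(u)=1+v(u),\qquad \mathbb E_u\frac1{Z(u)}\le\frac1{1+cv(u)}.$$
*Along any sequence of words with $v(u)\to\infty$, the $P_u$-distribution of $Z(u)/v(u)$ converges to that of $Y$.*

*Proof.* By Lemma 2, the two expectations equal $\mathbb E_\emptyset Z(u)^2=1+v(u)$ and $P_\emptyset(Z(u)>0)$.

Let $\psi_a$ be the generating function of $\mu_a$. For $\zeta\in[0,1)$, put
$$q_a(\zeta)=\frac1{1-\psi_a(\zeta)}-\frac1{1-\zeta}.$$
If $\sigma_a=0$, then $q_a=0$. Otherwise $\psi_a(\zeta)>\zeta$, so $q_a$ is positive and continuous, and Taylor expansion gives $q_a(\zeta)\to\sigma_a^2/2$ as $\zeta\uparrow1$. Hence $q_a\ge c\sigma_a^2$ for some $c>0$.

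Under $P_\emptyset$, the generating function of $Z(u)$ is $\psi_u=\psi_{u_1}\circ\dots\circ\psi_{u_j}$. Telescoping gives
$$\frac1{1-\psi_u(\zeta)}=\frac1{1-\zeta}+\sum_t q_{u_t}(\zeta_t)\qquad\text{for some }\zeta_t\in[\zeta,1).$$
Taking $\zeta=0$ proves the inequality.

Taking $\zeta=e^{-\lambda/v}$, with $\lambda>0$ and $v=v(u)\to\infty$, gives
$$v\big(1-\psi_u(e^{-\lambda/v})\big)\longrightarrow\frac{\lambda}{1+\lambda/2}.$$
The left side is concave in $\lambda$, so its derivative converges as well. That derivative is $\mathbb E_\emptyset[Z(u)e^{-\lambda Z(u)/v}]=\mathbb E_u e^{-\lambda Z(u)/v}$, and its limit is $(1+\lambda/2)^{-2}$. ∎

## Appendix B: Proof of Theorems 1–3

We prove Theorem 3, which contains Theorems 1 and 2 as the case $G=D$. Throughout this appendix, $K=hG$ and we work in the tree model. An event has *overwhelming probability* if it fails with probability at most $e^{-cG}$ for some constant $c>0$ and all large $G$. Since $G/\log D\to\infty$, this property survives union bounds over polynomially many events with a common $c$.

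### B.1 Cost and Evidence

Consider one step, of length $g\le G$, and relabel its letters as $w_1\dots w_g$. In each computation, write $\omega_g,\dots,\omega_0$ for the values during this step, so that $\omega_{j-1}=f_{w_j}(\omega_j)$. The demonstrations show $\omega_g$ and $\omega_0$.

Root the tree of demonstration $m$ at $\omega_0$, and let $Z^m(u)$ be its preimage counts. Define
$$Z_j^m=Z^m(w_1\dots w_j),\qquad L_j=-\log p(w_1\dots w_j),\qquad I_j=\sum_{m=1}^n\log Z_j^m.$$
As in (2), put $s(u)=p(u)\prod_mZ^m(u)$. The true prefix of length $j$ has score $s_j=e^{I_j-L_j}$.

Given the task, the sequences $(Z^m_j)_j$ are independent across $m$. By Lemma 2 and the martingale property, each is a Markov chain started at $1$, with
$$\Pr(Z^m_{j+1}=z'\mid Z^m_j=z,\ w_{j+1}=a)=\frac{z'}z\Pr(S_{a,z}=z'). \tag{4}$$
Here $S_{a,z}$ is a sum of $z$ independent samples from $\mu_a$. In particular, $Z_j^m$ has the $P_u$-distribution of $Z(u)$ for $u=w_1\dots w_j$. The process for a shorter step is an initial part of the process for a step of length $G$, so we state estimates for $j\le G$.

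**Lemma 4 (Typical values).** *Let $n=\Theta(G)$ and fix $\eta>0$. With overwhelming probability, for all $0\le i\le j\le G$:*

*(i) $|L_j-L_i-h(j-i)|\le\eta G$;*

*(ii) $I_j-I_i\ge-\eta G$;*

*(iii) $|I_j-I_i-n\log(j/i)|\le\eta G$, provided that $i\ge\eta G$.*

*Proof.* Part (i) is Hoeffding's inequality.

Let $\ell(u)=\mathbb E_u\log Z(u)=\mathbb E_\emptyset[Z(u)\log Z(u)]$. By convexity and the martingale property, $\ell$ is nondecreasing along prefixes. By Lemma 3,
$$\sup_u\ \mathbb E_u\exp\left|\log\frac{Z(u)}{1+v(u)}\right|<\infty. \tag{5}$$
This gives uniform integrability, so $\ell(u)=\log v(u)+\mathbb E\log Y+o(1)$ as $v(u)\to\infty$.

Fix $\eta'>0$. Given $w$, the sum $I_j$ has independent terms with uniformly bounded exponential moments about their means, by (5). Bernstein's inequality gives $|I_j-n\ell(w_1\dots w_j)|\le\eta'G$ for all $j$, with overwhelming probability. Hoeffding's inequality likewise gives $|v(w_1\dots w_j)-\sigma^2j|\le\eta'G$. For small $\eta'$, monotonicity of $\ell$ yields (ii), and the asymptotic formula for $\ell$ yields (iii). ∎

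Polynomial time requires a finer estimate. Above the threshold, the true score never falls by more than a polynomial factor.

**Lemma 5 (Above the threshold).** *Let $n=\lceil(1+\varepsilon)K\rceil$. There are constants $\theta\in(0,1)$ and $c>0$ such that*
$$\Pr\Big(\max_{0\le i\le j\le G}s_i/s_j>D^{3/\theta}\Big)\le 2D^{-2}+e^{-cG}.$$

*Proof.* Define
$$\Phi(\theta)=\sum_a p_a^{1-\theta}\exp\Big(-(1+\varepsilon/2)\,h\,\theta(1-\theta)\,\sigma_a^2/\sigma^2\Big).$$
Then $\Phi(0)=1$ and $\Phi'(0)=-\varepsilon h/2<0$. Fix $\theta\in(0,1)$ with $\Phi(\theta)\le1$, and put $A_a=\theta(1-\theta)\sigma_a^2$. Fix $\eta>0$ such that $(1+\varepsilon)(1-2\eta)/(1+\eta)\ge1+\varepsilon/2$. Set $V=(1+\eta)\sigma^2G$.

**Evidence from One Letter.** Let $\kappa_a(z)=1-\mathbb E(S_{a,z}/z)^{1-\theta}$. Let $\mathcal H_j$ be generated by the letters and the counts $Z^m_t$ up to index $j$. The letter $w_{j+1}$ is independent of $\mathcal H_j$, so (4) gives
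$$\mathbb E\big[(s_j/s_{j+1})^\theta\mid\mathcal H_j\big]=\sum_a p_a^{1-\theta}\prod_m\big(1-\kappa_a(Z_j^m)\big). \tag{6}$$

We have $\kappa_a(z)=\mathbb E\chi(S_{a,z}/z)$, where $\chi(t)=1+(1-\theta)(t-1)-t^{1-\theta}$. The function $\chi$ is positive except at $1$, and $\chi(t)\sim\theta(1-\theta)(t-1)^2/2$ as $t\to1$. If $\sigma_a=0$, then $\kappa_a=0$. If $\sigma_a>0$, then $\kappa_a(z)>0$ for every $z\ge1$, and the central limit theorem and Fatou's lemma give
$$\liminf_{z\to\infty}z\kappa_a(z)\ge A_a/2. \tag{7}$$

**Uniformity over Depths.** Suppose that $\sigma_a>0$. Since $\mathbb E[1/Y]=2$, there is a constant $M$ with $\mathbb E\min(A_a/(2Y),M)>(1-\eta)A_a$. We claim that, for large $V$ and every word $u$ with $v(u)\le V$,
$$\mathbb E_u\min\big(V\kappa_a(Z(u)),M\big)\ge(1-\eta)A_a. \tag{8}$$
Otherwise, take counterexamples with $V\to\infty$, and pass to a subsequence on which $v(u)$ is bounded or tends to infinity.

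If $v(u)$ is bounded, $Z(u)$ is tight by Lemma 3. The expectation then tends to $M>(1-\eta)A_a$. If $v(u)\to\infty$, use $V\kappa_a(Z)\ge Z\kappa_a(Z)\cdot v(u)/Z$. By (7) and Lemma 3, the lower limit of the expectation is at least $\mathbb E\min(A_a/(2Y),M)$. Both cases give a contradiction, proving (8).

With overwhelming probability, $v(w_1\dots w_G)\le V$. Given such a word, apply Hoeffding's inequality to the $n$ independent truncated variables in (8). With overwhelming probability, the following event $\mathcal E_j\in\mathcal H_j$ then holds for every $j<G$:
$$\sum_m\kappa_a(Z_j^m)\ge(1-2\eta)\frac{nA_a}V\qquad\text{for all }a.$$

**Bounding the Fall in Score.** The right side of this inequality is at least $(1+\varepsilon/2)hA_a/\sigma^2$. On $\mathcal E_j$, expression (6) is therefore at most $\Phi(\theta)\le1$. For each $i$, the process
$$(s_i/s_j)^\theta\,\mathbf 1[\mathcal E_i\cap\dots\cap\mathcal E_{j-1}],\qquad j\ge i,$$
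is thus a nonnegative supermartingale starting at $1$. It ever exceeds $D^3$ with probability at most $D^{-3}$. A union bound over $i$ finishes the proof. ∎

### B.2 Upper Bounds

**Beam Search.** Start from the empty word. At each level, extend every retained word by every letter, and compute the $n$ preimage sets of each extension by inverse lookups. Abandon an extension as soon as one of its sets exceeds $D^5$ elements. Retain the $B$ remaining extensions with the highest scores. For $n=O(D)$, this takes $O(BD^7)$ lookups.

**Lemma 6.** *Let $n=O(D)$, $b\le g$, $R\ge1$ and $B=\lceil2D^4R\rceil$. The probability that $w_1\dots w_b$ is not retained at level $b$ is at most*
$$\Pr\Big(\max_{0\le i\le j\le b}s_i/s_j>R\Big)+O(D^{-2}).$$

*Proof.* By Lemma 3, $\mathbb EZ_j^m=O(D)$. Markov's inequality and a union bound show that a true prefix is abandoned with probability $O(D^{-2})$.

Condition on the task, on the true computations, and on the preimage sets of all true prefixes. Suppose that $u$ first differs from $w$ at position $i+1$. Consider the vertices in the preimage set of $w_1\dots w_i$. The conditioning concerns only their $w_{i+1}$-slots, so their $u_{i+1}$-degrees are still independent samples from $\mu_{u_{i+1}}$. All further preimages along $u$ are new plain vertices. The counts $Z^m(u)$ are therefore conditionally independent across $m$, with means $Z_i^m$.

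The words of length $j$ that first differ at position $i+1$ have total probability at most $p(w_1\dots w_i)$. Hence the conditional expectation of $\sum_{|u|=j}s(u)$ is at most $\sum_{i\le j}s_i$. By Markov's inequality, except with probability $D^{-2}$,
$$\sum_{|u|=j}s(u)\le D^3\sum_{i\le j}s_i\qquad\text{for all }1\le j\le b.$$
If also $s_i\le Rs_j$ for all $i\le j$, then at most $D^3(j+1)R\le B$ words of length $j$ have score at least $s_j$. By induction, the true prefix is retained at every level. ∎

**Above the Threshold.** Use only $\lceil(1+\varepsilon)K\rceil$ demonstrations. For each step, run the beam search to depth $g$ with $R=D^{3/\theta}$. Output a retained word whose preimage set in the first demonstration contains $\omega_g$. By (3), only the true word can qualify.

By Lemmas 5 and 6, all of the at most $D$ steps are recovered, except with probability $O(1/D)+De^{-cG}=o(1)$. The number of lookups and the running time are polynomial. For sufficiently large $C$, Lemma 1(a) transfers this to the finite world. This proves Theorem 1(a) and its chain-of-thought version.

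**Below the Threshold.** Let $n/K\to\alpha$, write $\gamma=\gamma(\alpha)$, and put $b=\min(g,\lfloor\beta G\rfloor)$. Suppose that the conclusions of Lemma 4 hold. For $\eta G\le i\le j\le b$,
$$\log\frac{s_i}{s_j}\le\int_i^j\Big(h-\frac nt\Big)dt+2\eta G\le\int_{n/h}^{\beta G}\Big(h-\frac nt\Big)dt+2\eta G=\gamma K+2\eta G+o(K).$$
For $i\le j\le\lceil\eta G\rceil$, parts (i) and (ii) give the bound $h\lceil\eta G\rceil+2\eta G$. Every other interval splits into one of each type. Lemma 6 therefore applies with $\log R=\gamma K+(h+5)\eta G$, and the beam retains $w_1\dots w_b$.

Next, enumerate the words $u'$ of length $g-b$ with $p(u')\ge e^{-\gamma K-2\eta G}$. A depth-first search does this while retaining at most $e^{\gamma K+2\eta G}$ words of each length. Since $h(g-b)\le\gamma K+h$, part (i) shows that $w_{b+1}\dots w_g$ is among them.

In the first demonstration, compute every $\phi_{u'}(\omega_g)$. By sorting, find one that lies in the preimage set of a retained word $u$. Then $\phi_{uu'}(\omega_g)=\omega_0$, so $uu'$ is the true word by (3).

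All steps are recovered with probability $1-o(1)$, using $e^{\gamma K+O(\eta G)}\operatorname{poly}(D)$ lookups. Equation (1) gives $1-\beta<\beta$, so $\gamma<1/2$. For small $\eta$, the number of lookups is thus at most both $e^{(\gamma+\delta)K}$ and $e^K\le N^{1/10}$. The running time is larger only by polynomial factors. Lemma 1(a) now proves Theorem 2(a) and its chain-of-thought version.

### B.3 Lower Bounds

Let $n/K\to\alpha\in(0,1)$, and consider a tree learner with $T$ lookups. Take a step of length $G$ and condition on all letters outside it. Put
$$j_0=\lceil\alpha G\rceil,\qquad b=\lfloor\beta G\rfloor,$$
and fix $0<\eta<\alpha$.

**Cutting the Computations.** In the query's tree, only the input is shown initially, and lookups move along edges. To be shown the query's output, the learner must be shown that tree's vertex $\omega_b$. It suffices to bound the probability that it is shown $\omega_b$ in any of the $n+1$ trees.

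Define a *broken model* as follows. Each input starts a tree as before, now called an *input tree*. For each demonstration, grow a second, independent *output tree* from a plain vertex $\omega_b'$. Continue that demonstration's computation from $\omega'_b$ instead of $\omega_b$.

In the original model, delete $\omega_b$ from a demonstration's tree. Given $w$, the component containing the input and the component containing $\omega_{b-1}$ are independent. They are grown by the same rules as the corresponding components of the input tree without $\omega_b$ and the output tree without $\omega_b'$. All prompt vertices of the demonstration lie in these components. The query's tree is unchanged.

The two models can therefore be coupled so that the learner's runs agree until a lookup returns one of the deleted vertices. This event has the same probability in both models. We bound it in the broken model, whose law we denote by $P$.

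A run determines two lists:

- $\mathcal L^+$ contains the words $u$ of length $G-b$ for which a lookup returned $\phi_u(\omega_G)$ in some input tree.
- $\mathcal L^-$ contains the words $u$ of length $b$ for which a lookup returned an element of $\phi_u^{-1}(\omega_0)$ in some output tree.

By (3), each list has at most $T$ entries. If a deleted vertex is returned, then $w_{b+1}\dots w_G\in\mathcal L^+$ or $w_1\dots w_b\in\mathcal L^-$.

Both lists are functions of the learner's coins, the input trees, and the output trees rooted at $\omega_0$. The input trees, including the positions of $\omega_G$, are independent of $w_1\dots w_G$. Given $w$, the rooted output trees are independent with law $P_{w_1\dots w_b}$.

**Reaching the Cut from the Inputs.** The list $\mathcal L^+$ is thus independent of $w_{b+1}\dots w_G$. By Lemma 4(i), with overwhelming probability this word has prior probability at most $e^{-h(G-b)+\eta G}$. Therefore
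$$P(w_{b+1}\dots w_G\in\mathcal L^+)\le Te^{-h(G-b)+\eta G}+o(1). \tag{9}$$

**Reaching the Cut from the Outputs.** Let $Q$ be the same experiment, except that the rooted output trees are drawn from $P_{w_1\dots w_{j_0}}$. By Lemma 2,
$$\frac{dP}{dQ}=\prod_m\frac{Z_b^m}{Z_{j_0}^m}.$$
Absolute continuity holds because $Z_b^m>0$ implies $Z_{j_0}^m>0$. Let $\mathcal T$ be the event that
$$\frac{dP}{dQ}\le e^{n\log(b/j_0)+\eta G}\qquad\text{and}\qquad p(w_{j_0+1}\dots w_b)\le e^{-h(b-j_0)+\eta G}.$$
Up to depth $b$, the letters and counts have the same joint distribution in the broken and original models. Lemma 4 thus gives $P(\mathcal T)=1-o(1)$.

Under $Q$, the list $\mathcal L^-$ is independent of $w_{j_0+1}\dots w_b$, and it offers at most $T$ candidates for these letters. Consequently,
$$\begin{aligned}P(w_1\dots w_b\in\mathcal L^-)&\le e^{n\log(b/j_0)+\eta G}\,Q\big(\{w_1\dots w_b\in\mathcal L^-\}\cap\mathcal T\big)+o(1)\\&\le Te^{n\log(b/j_0)-h(b-j_0)+2\eta G}+o(1).\end{aligned} \tag{10}$$

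**Bounding the Success Probability.** By (1), both $h(G-b)$ and $h(b-j_0)-n\log(b/j_0)$ equal $\gamma(\alpha)K+o(K)$. If $T\le e^{(\gamma(\alpha)-\delta)K}$, then (9) and (10) tend to zero for small $\eta$. By Lemma 1(b), every $T$-bounded learner fails. This proves Theorem 2(b) and its chain-of-thought version, without using the assumption $N\ge e^{10K}$.

For Theorem 1(b) and its chain-of-thought version, we may take $n=\lfloor(1-\varepsilon)K\rfloor$, since a learner can ignore demonstrations. It remains to check that $\gamma(\alpha)>\varepsilon^2/4$ for $\alpha=1-\varepsilon$. Otherwise $\beta-\alpha=\varepsilon-\gamma(\alpha)\ge3\varepsilon/4$, and
$$\gamma(\alpha)=\int_\alpha^\beta\frac{t-\alpha}t\,dt\ge\frac{(\beta-\alpha)^2}2\ge\frac{9\varepsilon^2}{32}>\frac{\varepsilon^2}4,$$
a contradiction. This completes the proof of Theorems 1–3. ∎

## Appendix C: Proof of Proposition 1

**(a)** Fix distinct words $u,w$ of length $D$, and let $n=O(D)$. In the finite world, expose the computations of $\phi_u(x_m)$ and $\phi_w(x_m)$ for one demonstration after another. Each demonstration takes at most $2D+1$ exposures, so $O(D^2)$ vertices are exposed in total.

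Given the past, the probability that some exposure for demonstration $m$ reaches an already exposed vertex is $O(D^3N^{-7/8})\le N^{-1/2}$. If none does, the two computations form a tree, and their outputs differ by (3). So $u$ agrees with $w$ on all $n$ demonstrations with probability at most $N^{-n/2}$. A union bound over $u$ gives $F^DN^{-n/2}$, which tends to zero in both stated cases.

**(b)** Apply the argument of Appendix B.3 with $G=D$ and $b=\lfloor D/2\rfloor$. All preimage counts equal $1$, so by Lemma 2 the rooted output trees are independent of $w$. Both lists are then independent of $w$. The argument for (9) uses only Hoeffding's inequality for the letters, and holds for any $n$. It bounds the success probability of each list by $Te^{-h\lfloor D/2\rfloor+\eta D}+o(1)$. Take $\eta$ small and apply Lemma 1(b).

**(c)** Apply the same argument with $G=D$ and $b=1$. Forward lookups from $\omega_0$ never return its preimage $\omega_1'$, because a tree has no directed cycle. Only $\mathcal L^+$ matters, and (9) gives the bound $Te^{-h(D-1)+\eta D}+o(1)$. Take $\eta$ small and apply the forward-only case of Lemma 1(b). ∎
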